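\documentclass[11pt,oneside,reqno]{amsart}
\usepackage{amssymb,mathtools,geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\ii}{\mathrm i}
\newcommand{\av}[1]{\|#1\|_{\mathrm{av}}}

\begin{document}

\title[An Exact Criterion for Matrices with Independent Skew-Diagonals]{An Exact Criterion for Semi-Circle and Free Convolution Limits of Matrices with Independent Skew-Diagonals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study real symmetric random matrices with independent skew-diagonals whose entries are centered, have variance one and satisfy Lindeberg's condition. Let the covariance be a sum of two positive semi-definite parts. The first has constant variance and a limiting spectral law $\gamma$, and is constant, stationary or slowly varying along the skew-diagonals. The second is arbitrary. We prove that the eigenvalue distribution converges in probability to the free convolution of $\gamma$ with a semi-circle law if and only if an explicit quartic form in the second part tends to zero. If the first part vanishes, this characterizes the semi-circle law for arbitrary correlations inside the skew-diagonals. The result contains both limit theorems of Schubert for such matrices. The convergence is almost sure if moments of some order above four are uniformly bounded. Examples show that four moments do not suffice for this, and that the structural assumption on the first part cannot be omitted.
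\end{abstract}

\maketitle

\section{Introduction}

The semi-circle law survives a good deal of dependence between the entries of a random matrix, but it fails for random Hankel matrices, which are constant along each skew-diagonal. Bryc, Dembo and Jiang \cite{BDJ} showed that their limiting spectral law $\gamma_H$ has unbounded support. Matrices with independent skew-diagonals include both Wigner and Hankel matrices. They are therefore a natural class in which to ask which correlations affect the limit.

Following the work of Friesen and L\"owe \cite{FL1,FL2} on independent diagonals, Schubert \cite{Sch} gave two answers for standardized entries with uniformly bounded moments of every order. If the modulus of the correlation depends only on the distance along a skew-diagonal and has sum $o(n)$, the limit is the semi-circle law. If all correlations between distinct variables on a skew-diagonal equal $c_n$ and $c_n\to c$, the limit is
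\[
\nu_c\coloneqq\sigma_{1-c}\boxplus\gamma_{H,c}.
\]
Here $\sigma_v$ is the semi-circle law of variance $v$, and $\gamma_{H,c}$ is $\gamma_H$ rescaled to variance $c$.

Other sufficient conditions are known. The semi-circle law holds when dependence is confined to suitable equivalence classes of entries \cite{SSB,CFK}, and for various entrywise products of structured matrices \cite{BLM,BM}. Wigner and Hankel matrices are asymptotically free \cite{BBGH}. The general theory of Bandeira, Boedihardjo and van Handel \cite{BBvH}, together with the universality principle of \cite{BvH}, allows a summand to be replaced by its free model if its skew-diagonals have covariance matrices of norm $o(n)$. This forces most of its correlations to be small. In the converse direction, L\"owe \cite{Lo} showed for independent diagonals that correlations of one sign which stay away from zero rule out the semi-circle law.

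In this paper we give a condition that is necessary and sufficient. We split the covariance into a structured part, for instance the constant $c_n$, and a positive semi-definite remainder. The limit is the free convolution of the law of the structured part with a semi-circle law exactly when a quartic form $Q$ in the remainder tends to zero. The remainder need not be stationary, and its correlations need not be small: the condition can hold when all of them are $\pm1$. Lindeberg's condition replaces the assumption on all moments. As an application, we obtain a limit law for every fixed stationary correlation sequence, with no assumption of decay.

There are two difficulties. Firstly, in the moment method a crossing pair partition contributes a sum of products of covariances of either sign. To prove necessity we must exclude cancellation between these contributions. We do so by writing the eighth free cumulant as a squared norm, which turns out to be superadditive.

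Secondly, a semi-circular limit does not by itself imply freeness. We construct two independent Gaussian matrices with independent skew-diagonals, each with a semi-circular limit, whose sum has no semi-circular limit. The main step of the proof shows that a semi-circular summand is nevertheless always free from the structured part. Otherwise its action on Fourier vectors would make its moments grow too fast for a compactly supported limit.

Section \ref{sec:results} states the results. Section \ref{sec:prelim} reduces the problem to Gaussian matrices and collects the counting arguments. The expected moments are analyzed in Section \ref{sec:moments}, and the proofs are completed in Section \ref{sec:proofs}.

\section{Main Results}\label{sec:results}

Write $[n]=\{1,\dots,n\}$. Let $a_n(p,q)=a_n(q,p)$, $p,q\in[n]$, be real random variables, and let $\mu_n$ be the empirical eigenvalue distribution of $X_n=n^{-1/2}(a_n(p,q))_{p,q}$. Our assumptions are the following.
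\begin{enumerate}
\item[(A1)] $\E a_n(p,q)=0$ and $\E a_n(p,q)^2=1$.
\item[(A2)] For every $\varepsilon>0$,
\[
\Lambda_n(\varepsilon)\coloneqq\frac1{n^2}\sum_{p,q}\E\big[a_n(p,q)^2;\ |a_n(p,q)|>\varepsilon\sqrt n\,\big]\longrightarrow0 .
\]
\item[(A3)] The skew-diagonals $(a_n(p,q))_{p+q=r}$, $2\le r\le 2n$, are independent.
\end{enumerate}
For almost sure statements we strengthen (A2) to
\begin{enumerate}
\item[(A2$'$)] $\sup_{n,p,q}\E|a_n(p,q)|^{4+\delta}<\infty$ for some $\delta>0$.
\end{enumerate}

A \emph{kernel} is a function $K(P,P')$ of two positions $P=(p,q)$ and $P'=(p',q')$ in $[n]^2$ with $p+q=p'+q'$. Every kernel, including a constant one, is extended by zero to all other pairs. We call $K$ a \emph{covariance kernel of variance $v\in[0,1]$} if $K(P,P')=\E\, b(P)b(P')$ for a real symmetric centered Gaussian array $b$ with independent skew-diagonals and $\E\, b(P)^2=v$ for all $P$. The matrix $n^{-1/2}b$ is the \emph{Gaussian matrix of $K$}. In particular,
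\[
K_n(P,P')\coloneqq\E\, a_n(P)a_n(P')
\]
is a covariance kernel of variance one. With $P_i=(p_i,p_{i+1})$ and $p_9=p_1$, we define
\begin{align*}
Q(K)&\coloneqq\frac1{n^5}\sum_{p_1,\dots,p_8=1}^nK(P_1,P_6)K(P_2,P_5)K(P_3,P_8)K(P_4,P_7),\\
\av{K}&\coloneqq\frac1{n^3}\sum_{P,P'}|K(P,P')| .
\end{align*}

\begin{theorem}\label{thm:constant}
Assume (A1)--(A3). Let $c_n\in[0,1]$ converge to $c$, and suppose that $K_n-c_n$ is positive semi-definite on every skew-diagonal. Then
\[
\mu_n\to\nu_c\ \text{ weakly in probability}\quad\Longleftrightarrow\quad Q(K_n-c_n)\to0 .
\]
In particular, under (A1)--(A3) alone, $\mu_n\to\sigma_1$ in probability if and only if $Q(K_n)\to0$. Under (A2$'$) the convergence is almost sure.
\end{theorem}

The constant $c_n$ may be replaced by a much more general kernel.

\begin{definition}\label{def:regular}
A sequence of kernels $L_n$ is \emph{regular} if for every $\varepsilon>0$ there is $C<\infty$ with the following property. For each large $n$ there is a complex measure $m$ on $\mathbb R^4$ of total variation at most $C$ such that the kernel
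\[
\widetilde L_n(P,P')=\int\exp\big(\ii\,\xi\cdot(p,q,p',q')\big)\,dm(\xi)
\]
satisfies $|\widetilde L_n|\le1$ and $\av{L_n-\widetilde L_n}\le\varepsilon$.
\end{definition}

Constants in $[0,1]$ are regular. By Lemma \ref{lem:regular} below, so are
\begin{itemize}
\item \emph{stationary} kernels $\rho_n(p\wedge q-p'\wedge q')$, where $\rho_n$ is any real positive definite function on $\mathbb Z$ with $\rho_n(0)\le1$;
\item \emph{slowly varying} kernels $\varphi(P/n,P'/n)$, where $\varphi:[0,1]^4\to[-1,1]$ is continuous.
\end{itemize}
We write $\kappa_j$ for the $j$-th free cumulant, see \cite{NS}.

\begin{theorem}\label{thm:general}
Assume (A1)--(A3). Let $K_n=L_n+R_n$, where $L_n$ and $R_n$ are covariance kernels of variances $c_n$ and $1-c_n$, and $c_n\to c$. Suppose that $(L_n)$ is regular and that the expected eigenvalue distributions of its Gaussian matrices converge weakly to $\gamma$. Put $\nu^*=\sigma_{1-c}\boxplus\gamma$.
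\begin{enumerate}
\item[(i)] $\mu_n\to\nu^*$ weakly in probability if and only if $Q(R_n)\to0$.
\item[(ii)] Every subsequence has a further subsequence along which $\mu_n$ converges in probability to a non-random law $\nu$. Each such $\nu$ satisfies $\kappa_8(\nu)\ge\kappa_8(\nu^*)$, with equality only if $\nu=\nu^*$.
\end{enumerate}
Under (A2$'$) the convergence is almost sure.
\end{theorem}

The limits $c$ and $\gamma$ always exist along a subsequence. For a fixed stationary correlation sequence there is a canonical decomposition, and no subsequence is needed.

\begin{theorem}\label{thm:stationary}
Assume (A1)--(A3) and $K_n(P,P')=\rho(p\wedge q-p'\wedge q')$, where $\rho(\tau)=\int\exp(\ii\tau\theta)\,dF(\theta)$ for a symmetric probability measure $F$ on the circle. Let $c$ be the total mass of the atoms of $F$. Then $\mu_n$ converges in probability to $\sigma_{1-c}\boxplus\gamma$, where $\gamma$ depends only on the atomic part of $F$. The limit equals $\nu_{F(\{0\})}$ if and only if $F$ has no atom outside $0$. Under (A2$'$) the convergence is almost sure.
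\end{theorem}

The next statement compares $Q$ with the average size of the correlations.

\begin{proposition}\label{prop:Q}
Let $R_n$ be covariance kernels.
\begin{enumerate}
\item[(i)] $0\le Q(R_n)\le\av{R_n}$.
\item[(ii)] If all values of $R_n$ are non-negative, or if $(R_n)$ is regular, then $Q(R_n)\to0$ is equivalent to $\av{R_n}\to0$.
\item[(iii)] There are covariance kernels $R_n$ with values $\pm1$ on every skew-diagonal and $Q(R_n)=O(1/n)$.
\end{enumerate}
\end{proposition}

\begin{remark}
Theorem \ref{thm:constant} and part (i) contain both limit theorems of \cite{Sch}. The weak correlation condition (C1) of that paper gives $\av{K_n}\to0$. Under its strong correlation condition (C2), the kernel $K_n-\max(c_n,0)$ is positive semi-definite and tends to zero in $\av{\cdot}$. On the other hand, with $R_n$ from part (iii), the covariance $c+(1-c)R_n$ leads to $\nu_c$ although every correlation on a skew-diagonal equals $1$ or $2c-1$.
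\end{remark}

\begin{proposition}\label{prop:sharp}
\leavevmode
\begin{enumerate}
\item[(i)] Along $n=2N^2$ there are covariance kernels $L_n,R_n$ of variance $1/2$ with $Q(L_n)\to0$, $Q(R_n)\to0$ and $\liminf Q(L_n+R_n)>0$. Hence regularity cannot be omitted from Theorem \ref{thm:general}.
\item[(ii)] The almost sure statement of Theorem \ref{thm:constant} is false if $\delta=0$ is allowed in (A2$'$).
\end{enumerate}
\end{proposition}

\section{Preliminaries and Counting Arguments}\label{sec:prelim}

We write $\tr$ for the trace divided by $n$, and set $\langle S,T\rangle=\tr S^*T$ and $\|T\|_2^2=\langle T,T\rangle$. The operator norm is $\|T\|$, and $|x|$ is the Euclidean norm of a vector. A \emph{Gaussian matrix} always means the Gaussian matrix of a covariance kernel. The Gaussian matrix of the constant kernel $1$ is the Hankel matrix $H$. Different entries of a row lie on different skew-diagonals, so a Gaussian matrix $G$ of variance $v$ satisfies
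\begin{equation}\label{eq:square}
\E G^2=vI .
\end{equation}
All arguments below apply equally along subsequences of dimensions.

\subsection{Reduction to Gaussian matrices}
This step uses known methods: Lindeberg's replacement argument as in \cite{Ch}, and convex concentration as in \cite{GZ,Po}. Fix $z\in\mathbb C\setminus\mathbb R$ and put $s(M)=\tr(M-z)^{-1}$.

\begin{lemma}\label{lem:gauss}
Assume (A1)--(A3), and let $G_n$ be the Gaussian matrix of $K_n$. Then $s(X_n)-\E s(G_n)\to0$ in probability, and almost surely under (A2$'$). The same holds if the common variance of the entries is some $v_n\le1$.
\end{lemma}

\begin{proof}
Take $G_n$ independent of $X_n$, and replace the skew-diagonals of $X_n$ by those of $G_n$ one at a time. At a given step, let $M$ be the matrix with that skew-diagonal set to zero, and let $A$ be either version of the missing part. For $\Gamma=(M-z)^{-1}$ and $\Gamma_A=(M+A-z)^{-1}$ we have
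\[
\Gamma_A=\Gamma-\Gamma A\Gamma+\Gamma A\Gamma A\Gamma+\Gamma A\Gamma A(\Gamma_A-\Gamma).
\]
The first three terms have the same expectation for both versions. Write $A=A'+A''$, where $A''$ consists of the entries of modulus greater than $\varepsilon$. Each row and column of $A'$ has at most one non-zero entry, so $\|A'\|\le\varepsilon$. Also $\|\Gamma_A-\Gamma\|_2\le C\|A\|_2$ and $\|\Gamma_A-\Gamma\|\le C$. Splitting the first factor $A$ in the last term gives
\[
|\tr\Gamma A\Gamma A(\Gamma_A-\Gamma)|\le C\big(\varepsilon\|A\|_2^2+\|A''\|_2\|A\|_2\big).
\]
The sum of $\E\|A\|_2^2$ over all skew-diagonals is at most one. The sum of $\E\|A''\|_2^2$ tends to zero, since (A2) holds for both matrices. The Cauchy--Schwarz inequality and $\varepsilon\downarrow0$ give $\E s(X_n)-\E s(G_n)\to0$.

We next use Talagrand's inequality in the form of \cite[Corollary 4]{Me}. A convex $1$-Lipschitz function of independent random vectors, each of Euclidean norm at most $T$, differs from its median by more than $t$ with probability at most $4\exp(-t^2/16T^2)$. Let $\widehat X_n$ be obtained by setting all $a_n(p,q)$ of modulus greater than $T_n$ to zero. Its skew-diagonals have Euclidean norm at most $T_n$. The real and imaginary parts of $(x-z)^{-1}$ have integrable second derivatives, so they are differences of convex Lipschitz functions. For a convex Lipschitz $f$, the map $M\mapsto\tr f(M)$ is convex and $Cn^{-1/2}$-Lipschitz in the entries \cite[Lemma 1.2]{GZ}. Hence
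\[
\mathbb P\big(|s(\widehat X_n)-\E s(\widehat X_n)|>t\big)\le C\exp\big(-nt^2/(CT_n^2)\big).
\]
Moreover, $|s(X_n)-s(\widehat X_n)|\le C\|X_n-\widehat X_n\|_2$.

Under (A2), take $T_n=\varepsilon_n\sqrt n$ with $\varepsilon_n\to0$ so slowly that $\E\|X_n-\widehat X_n\|_2^2=\Lambda_n(\varepsilon_n)\to0$. This proves convergence in probability. Under (A2$'$), take $T_n=n^{1/4}$. Then $\|X_n-\widehat X_n\|_2^2$ has mean tending to zero. It is a sum of $2n-1$ independent terms with second moments $O(n^{-2}T_n^{-\delta})$, so its variance is $O(n^{-1-\delta/4})$. The Borel--Cantelli lemma finishes the proof.
\end{proof}

\subsection{Pair partitions and counting principles}
Let $\pi$ be a pair partition of $[2k]$. Two blocks \emph{cross} if exactly one element of one lies between the elements of the other. A block is \emph{crossed} if some block crosses it. For $\mathbf p\in[n]^{2k}$ write $P_i=(p_i,p_{i+1})$, where $p_{2k+1}=p_1$. Let $S_n(\pi)$ be the set of $\mathbf p$ with
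\begin{equation}\label{eq:constraints}
p_i+p_{i+1}=p_j+p_{j+1}\eqqcolon r_e\qquad\text{for every block }e=\{i,j\}.
\end{equation}
Unlike in \cite{Sch}, the numbers $r_e$ need not be distinct. Given a kernel $K_e$ for each block and $\xi\in\mathbb R^{2k}$, put
\[
t_\xi(\pi)=\frac1{n^{k+1}}\sum_{\mathbf p\in S_n(\pi)}\exp(\ii\,\xi\cdot\mathbf p)\prod_{e=\{i<j\}}K_e(P_i,P_j),\qquad t(\pi)=t_0(\pi).
\]
Let $U_\eta$ be the diagonal unitary matrix with entries $\exp(\ii\eta p)$, $p\in[n]$. If the $K_e$ are covariance kernels with independent Gaussian matrices $G_e$, and $e(i)$ is the block containing $i$, then
\begin{equation}\label{eq:word}
t_\xi(\pi)=\E\tr\big(U_{\xi_1}G_{e(1)}U_{\xi_2}G_{e(2)}\cdots U_{\xi_{2k}}G_{e(2k)}\big).
\end{equation}

Call $\pi$ \emph{alternating} if each block has one odd and one even element. We use three counting principles. The second is familiar from the study of Hankel matrices.
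\begin{enumerate}
\item[(CP1)] An affine subspace of $\mathbb R^{2k}$ of dimension $d$ contains at most $n^d$ points of $[n]^{2k}$, because some $d$ coordinates determine its points.
\item[(CP2)] A real solution of \eqref{eq:constraints} is determined by $p_1$ and the $r_e$. These are subject only to the closing condition $\sum_i(-1)^ir_{e(i)}=0$. If $\pi$ is not alternating, this condition is non-trivial and $\#S_n(\pi)\le n^k$. If $\pi$ is alternating, then $p_1$ and the $r_e$ are free coordinates and $\#S_n(\pi)\le n^{k+1}$.
\item[(CP3)] Let $\pi$ be alternating and let $e=\{i<j\}$ be a block. In
\[
p_j-p_{i+1}=\sum_{i<l<j}(-1)^{l-i}r_{e(l)}
\]
the blocks lying between $i$ and $j$ cancel, and those crossing $e$ remain. If $e$ is not crossed, then $P_j=(p_{i+1},p_i)$. A covariance kernel on $e$ then contributes just its variance. If $e$ is crossed, then $p_i,p_{i+1},p_j$ are linearly independent forms on the solution space. Each value of $(P_i,P_j)$ then occurs for at most $n^{k-2}$ points. So if the other kernels are bounded by one, replacing $K_e$ by $K_e'$ changes $t_\xi(\pi)$ by at most $\av{K_e-K_e'}$.
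\end{enumerate}

Let $G$ be the Gaussian matrix of $K$. Its odd expected moments vanish. By Wick's formula, with $K$ on every block,
\begin{equation}\label{eq:wick}
\E\tr G^{2k}=\sum_\pi t(\pi)=\sum_{\pi\text{ alternating}}t(\pi)+O(1/n),\qquad \E\tr G^{2k}\le(2k-1)!!.
\end{equation}
The last bound gives tightness, uniform integrability of all powers, and Carleman's condition for every limit. With Lemma \ref{lem:gauss} and the continuity theorem for Stieltjes transforms, we obtain for a non-random law $\nu$
\begin{equation}\label{eq:reduction}
\mu_n\to\nu\text{ in probability}\quad\Longleftrightarrow\quad\E\tr G_n^{k}\to\int x^k\,d\nu\ \text{ for all }k .
\end{equation}
Under (A2$'$) either side implies almost sure convergence. This accounts for all almost sure assertions in the three theorems.

H\"older's inequality and \eqref{eq:wick} also show that a product $W$ of at most $2k$ Gaussian matrices, possibly repeated, and of deterministic unitary matrices satisfies
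\begin{equation}\label{eq:holder}
\E\tr(W^*W)^j\le C_{j,k},\qquad j\ge1 .
\end{equation}

\section{Calculating the Expected Moments}\label{sec:moments}

For a Gaussian matrix $Z$, define a linear map on complex matrices by $\cS_Z(T)=\E\, ZTZ$. For random $T$, the symbol $\cS_Z(T)$ means this deterministic map applied to $T$. The map is self-adjoint for $\langle\cdot,\cdot\rangle$. It is a contraction, since by \eqref{eq:square}
\[
|\langle S,\cS_Z(T)\rangle|=|\E\langle ZS,TZ\rangle|\le\|S\|_2\|T\|_2 .
\]

\subsection{The expected eighth moment}
Put
\[
\pi_6=\{\{1,4\},\{2,5\},\{3,6\}\},\qquad\pi_8=\{\{1,6\},\{2,5\},\{3,8\},\{4,7\}\}.
\]
Then $Q(K)=t(\pi_8)$ with $K$ on every block, and every block of $\pi_8$ is crossed. For Gaussian matrices $Y,Z$, with mutually independent copies $Y_1,Y_2,Z_1,Z_2$, define
\begin{equation}\label{eq:beta}
\beta(Y,Z)\coloneqq\E\tr(Y_1Y_2Z_1Z_2Y_2Y_1Z_2Z_1)=\E\langle Z_1Z_2,\cS_Y^2(Z_1Z_2)\rangle=\E\|\cS_Y(Z_1Z_2)\|_2^2 .
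\end{equation}
Thus $0\le\beta\le1$. Moving the first two factors in the trace to the end shows that $\beta(Y,Z)=\beta(Z,Y)$. If $Z$ has kernel $R$, then $Q(R)=\beta(Z,Z)$ by \eqref{eq:word}.

\begin{lemma}\label{lem:super}
Let $L$, $R$ and $L+R$ be covariance kernels, and let $Y,Z$ be the Gaussian matrices of $L,R$. Then
\[
Q(L+R)\ge Q(L)+Q(R)+2\beta(Y,Z).
\]
\end{lemma}

\begin{proof}
Take $Y,Z$ independent and $G=Y+Z$. Then $G_1G_2=Y_1Y_2+Y_1Z_2+Z_1Y_2+Z_1Z_2$. The images of these four terms under a deterministic linear map are orthogonal in expectation, because each cross term contains some centered matrix exactly once. So $\beta(G',G)\ge\beta(G',Y)+\beta(G',Z)$ for every Gaussian matrix $G'$. We use this, then symmetry, and then the same inequality again:
\[
\beta(G,G)\ge\beta(Y,G)+\beta(Z,G)\ge\beta(Y,Y)+2\beta(Y,Z)+\beta(Z,Z).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:cumulant}
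If the expected eigenvalue distributions of Gaussian matrices with kernels $K^{(n)}$ converge weakly to $\nu$, then $2Q(K^{(n)})\to\kappa_8(\nu)$.
\end{lemma}

\begin{proof}
Let $G$ be one of these matrices and $v$ its variance. By \eqref{eq:word}, $t(\pi)$ is invariant under cyclic rotation. By \eqref{eq:square}, a block of two cyclic neighbors can be removed at the cost of a factor $v$.

Both alternating partitions of $[4]$ are non-crossing. Of the six alternating partitions of $[6]$, only $\pi_6$ has a crossing. There are $24$ alternating partitions of $[8]$. Those without a block of cyclic neighbors are the perfect matchings of the $8$-cycle formed by the steps $\pm3$ modulo $8$. There are two of them, namely $\pi_8$ and a rotation of it. Of the other $22$, fourteen are non-crossing and eight reduce to $\pi_6$. Up to $O(1/n)$, the expected moments of orders $2,4,6,8$ are therefore
\[
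v,\qquad 2v^2,\qquad 5v^3+t(\pi_6),\qquad 14v^4+8v\,t(\pi_6)+2Q(K^{(n)}).
\]
By \eqref{eq:wick} they converge to the moments of the symmetric law $\nu$. In terms of its free cumulants, these are
\[
\kappa_2,\quad\kappa_4+2\kappa_2^2,\quad\kappa_6+6\kappa_4\kappa_2+5\kappa_2^3,\quad\kappa_8+8\kappa_6\kappa_2+4\kappa_4^2+28\kappa_4\kappa_2^2+14\kappa_2^4 .
\]
Comparison gives in turn $v\to\kappa_2$, $\kappa_4=0$, $t(\pi_6)\to\kappa_6$ and the claim.
\end{proof}

\subsection{Crossings within the remainder}
For the rest of this section, $Z$ is the Gaussian matrix of a covariance kernel $R_n$. We first consider partitions in which each block carries either an independent copy of $Z$ or an independent copy of $H$. We speak of $Z$-blocks and $H$-blocks.

\begin{lemma}\label{lem:straight}
Let $l\ge1$ and $W=U_{\eta_0}Z_1U_{\eta_1}\cdots Z_lU_{\eta_l}$, where $Z_1,\dots,Z_l$ are independent copies of $Z$ and $\eta_0,\dots,\eta_l\in\mathbb R$. Then $\E\|\cS_Z(W)\|_2^2\le Q(R_n)^{1/2}$.
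\end{lemma}

\begin{proof}
Let $\cA_\eta(T)=U_\eta^*TU_\eta$. This isometry multiplies $T_{st}$ by $\exp(\ii\eta(t-s))$. The entry $\cS_Z(T)_{pq}$ involves only those $T_{st}$ with $t-s=p-q$. Hence
\begin{equation}\label{eq:intertwine}
\cS_Z\cA_\eta=\cA_{-\eta}\cS_Z .
\end{equation}
Let $B$ be a product of two further independent copies of $Z$. Integrating first over $B$, or first over $W$, we find
\[
\E\|\cS_Z(W)\|_2^2=\E\tr(W^*BWB^*)=\E\langle B,\Phi(B)\rangle,\qquad\Phi=\cA_{\eta_l}\cS_Z\cdots\cA_{\eta_1}\cS_Z\cA_{\eta_0}.
\]
By \eqref{eq:intertwine} and contractivity, $\|\Phi(B)\|_2\le\|\cS_Z(B)\|_2$. Since $\E\|B\|_2^2\le1$ and $\E\|\cS_Z(B)\|_2^2=Q(R_n)$, the Cauchy--Schwarz inequality gives the claim.
\end{proof}

\begin{lemma}\label{lem:closed}
Let $k\ge0$, and let $\pi$ be an alternating partition of $[2k]$ in which no $Z$-block is crossed. Then
\[
D=\E\big[U_{\xi_1}G_{e(1)}\cdots U_{\xi_{2k}}G_{e(2k)}U_{\xi_{2k+1}}\big]
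\]
can be written as $\sum_j\alpha_jU_{\eta_j}$ with $\sum_j|\alpha_j|\le C_k$, where $C_k$ depends only on $k$.
\end{lemma}

\begin{proof}
The case $k=0$ is trivial. Expand an entry of $D$ as a sum over indices $p_1,\dots,p_{2k+1}$. As $\pi$ is alternating, the constraints \eqref{eq:constraints} force $p_{2k+1}=p_1$, so $D$ is diagonal. By (CP3), each $Z$-block contributes the variance of $R_n$. Up to a constant factor in $[0,1]$, we therefore have $D_{pp}=\exp(\ii\eta p)\,d(p)$, where $\eta=\sum_l\xi_l$ and
\[
d(p)=\frac1{n^k}\sum_{\mathbf p\in S_n(\pi),\ p_1=p}\exp\Big(\ii\sum_{l\le2k}\xi_l(p_l-p)\Big),\qquad|d(p)|\le1.
\]

Let $p<n$. Adding $1$ to all indices matches the terms of $d(p)$ having no index $n$ with the equal terms of $d(p+1)$ having no index $1$. The real solutions of \eqref{eq:constraints} with $p_1=p$ form an affine space of dimension $k$ containing $(p,\dots,p)$. On this space each coordinate is either identically $p$ or non-constant. By (CP1), at most $2kn^{k-1}$ terms of $d(p)$ are unmatched, and the same holds for $d(p+1)$. Thus $|d(p+1)-d(p)|\le4k/n$.

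By linear interpolation and reflection, $d(p)=f(p/n)$ for a function $f$ of period $2$ with $|f|\le1$ and Lipschitz constant at most $4k$. Parseval's identity for $f'$ and the Cauchy--Schwarz inequality bound the sum of the moduli of its Fourier coefficients by a constant $C_k$. The Fourier series of $f$ gives the representation.
\end{proof}

\begin{lemma}\label{lem:ZZ}
Let $\pi$ be an alternating partition of $[2k]$. Suppose that some $Z$-block is crossed, and that no $H$-block crosses a $Z$-block. Then $|t_\xi(\pi)|\le C_k\,Q(R_n)^{1/4}$ for all $\xi$.
\end{lemma}

\begin{proof}
Choose a crossed $Z$-block $\{i<j\}$ with $j-i$ minimal. Let $i_1<\dots<i_l$ be the positions between $i$ and $j$ whose partners lie outside $[i,j]$. Then $l\ge1$, and these positions belong to distinct $Z$-blocks.

A block lying strictly between $i$ and $j$ is an $H$-block or, by minimality, an uncrossed $Z$-block. In neither case can it enclose one of $i_1,\dots,i_l$, since it would then cross a $Z$-block. So each gap between consecutive members of $i,i_1,\dots,i_l,j$ is a union of blocks, and Lemma \ref{lem:closed} applies to it. In \eqref{eq:word}, we integrate over the matrices in these gaps and over the matrix of $\{i,j\}$. This gives
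\[
t_\xi(\pi)=\E\tr\big(\cS_Z(D_0Z_1D_1\cdots Z_lD_l)\,V\big),
\]
where $D_0,\dots,D_l$ are as in Lemma \ref{lem:closed} and $V$ is the product of the remaining factors. We expand $D_0,\dots,D_l$ and apply the Cauchy--Schwarz inequality to each term. Lemma \ref{lem:straight} and \eqref{eq:holder} complete the proof.
\end{proof}

Apply the lemma to partitions having only $Z$-blocks. There are at most $4^k$ non-crossing pair partitions of $[2k]$, so \eqref{eq:wick} yields
\begin{equation}\label{eq:compact}
Q(R_n)\to0\quad\Longrightarrow\quad\limsup_{n\to\infty}\E\tr Z^{2k}\le4^k\quad\text{for all }k .
\end{equation}

\subsection{Crossings with the structured part}

\begin{lemma}\label{lem:HZ}
Suppose that $Q(R_n)\to0$ and that some $H$-block of $\pi$ crosses a $Z$-block. Then $t_\xi(\pi)\to0$ uniformly in $\xi$.
\end{lemma}

\begin{proof}
All bounds in this proof are uniform in $\xi$. Integrating over the matrix of that $H$-block gives $t_\xi(\pi)=\E\tr(\cS_H(W)V)$. Here $W$ is the product of the factors enclosed by the block, and $V$ is the product of the others. The matrix $Z_0$ of the crossing $Z$-block occurs exactly once in $W$. Thus $W=W_1Z_0W_2$ with $Z_0$ independent of $(W_1,W_2)$. By \eqref{eq:holder} it suffices to show that $\E\|\cS_H(W)\|_2^2\to0$.

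For any matrix $T$ we have $\cS_H(T)_{pq}=\tau_{p-q}$, where $\tau_h=n^{-1}\sum_{t-s=h}T_{st}$. Let $\theta$ be an independent uniform angle and $u=n^{-1/2}(\exp(\ii p\theta))_{p\in[n]}$. Then $|u|=1$, $\E\,uu^*=I/n$ and $u^*Tu=\sum_h\tau_h\exp(\ii h\theta)$. By Parseval's identity,
\[
\|\cS_H(T)\|_2^2\le\sum_h|\tau_h|^2=\E_\theta|u^*Tu|^2 .
\]
Put $x=W_1^*u$ and $y=W_2u$. Jensen's inequality gives $\E|y|^{2j}\le\E\tr(W_2^*W_2)^j$, and similarly for $x$. So all moments of $|x|$ and $|y|$ are bounded, by \eqref{eq:holder}. Let $\E_0$ denote integration over $Z_0$, and define $\omega\ge0$ by
\[
\E_0|x^*Z_0y|^2=\omega^2|x|^2|y|^2,
\]
with $\omega=0$ if $x=0$ or $y=0$. Then $\omega\le1$ by \eqref{eq:square}, and
\begin{equation}\label{eq:omega}
\E\|\cS_H(W)\|_2^2\le\E\big[\omega^2|x|^2|y|^2\big]\le C\big(\E[\omega^2|y|^2]\big)^{1/2}.
\end{equation}

Given $x$ and $y$, the real and imaginary parts of $x^*Z_0y$ are centered Gaussian variables. One of them has at least half the total variance. For every integer $m\ge1$ it follows that
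\[
m!\,2^{-m}\omega^{2m}|x|^{2m}|y|^{2m}\le\E_0|x^*Z_0y|^{2m}\le|x|^{2m}|y|^{2m-2}\,y^*\E[Z^{2m}]\,y .
\]
The second step uses $(y^*Z_0^2y)^m\le|y|^{2m-2}y^*Z_0^{2m}y$, which is Jensen's inequality. We cancel the common factors and take expectations:
\[
\E\big[\omega^{2m}|y|^2\big]\le\frac{2^m}{m!}\,\E\tr\big(W_2^*\,\E[Z^{2m}]\,W_2\big)\le C\,\frac{2^m}{m!}\big(\E\tr Z^{4m}\big)^{1/2}.
\]
The constant $C$ does not depend on $m$. H\"older's inequality for the measure $|y|^2d\mathbb P$ and \eqref{eq:compact} now give
\[
\limsup_{n\to\infty}\ \sup_\xi\ \E[\omega^2|y|^2]\le\frac{C'}{(m!)^{1/m}},
\]
with $C'$ independent of $m$. Letting $m\to\infty$ and using \eqref{eq:omega} proves the lemma.
\end{proof}

\begin{lemma}\label{lem:crossing}
Let $(L_n)$ be a regular sequence of covariance kernels, and let $Q(R_n)\to0$. Let each block of an alternating partition $\pi$ of $[2k]$ carry $L_n$ or $R_n$. If some block carrying $R_n$ is crossed, then $t(\pi)\to0$.
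\end{lemma}

\begin{proof}
Fix $\varepsilon>0$, and take $\widetilde L_n$ and $C\ge1$ from Definition \ref{def:regular}. By (CP3), we may replace $L_n$ on each uncrossed block by the constant kernel equal to its variance, without changing $t(\pi)$. Replacing $L_n$ by $\widetilde L_n$ on the crossed blocks changes $t(\pi)$ by at most $k\varepsilon$.

Now insert the integrals defining $\widetilde L_n$. The result is an integral of $t_\xi(\pi)$ against a measure of total variation at most $C^k$, where the blocks that carried $L_n$ have become $H$-blocks. By Lemmas \ref{lem:ZZ} and \ref{lem:HZ}, the integrand tends to zero uniformly. Hence $\limsup|t(\pi)|\le k\varepsilon$.
\end{proof}

\section{The Proofs of the Main Results}\label{sec:proofs}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Let $Y_n$ be the Gaussian matrix of $L_n$. By Lemma \ref{lem:gauss}, its eigenvalue distribution converges almost surely to $\gamma$. Let $R_n^0$ be the kernel of a Wigner matrix of variance $1-c_n$, so that $\av{R_n^0}\le2/n$. Let $G_n^0$ be the Gaussian matrix of $L_n+R_n^0$.

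We use Pastur's theorem \cite{Pa}, stated in terms of free convolution: adding a Wigner matrix of variance $v$ to deterministic symmetric matrices with limiting law $\gamma$ produces the limiting law $\sigma_v\boxplus\gamma$. Apply it conditionally on $(Y_n)$. Replacing the variance $1-c$ by $1-c_n$ is a perturbation that vanishes in $\|\cdot\|_2$. Hence $G_n^0$ has limiting law $\nu^*$, and by \eqref{eq:wick} its expected moments converge to those of $\nu^*$.

Suppose that $Q(R_n)\to0$. Expand \eqref{eq:wick} for $G_n$ according to $K_n=L_n+R_n$, and for $G_n^0$ according to $L_n+R_n^0$. Terms in which a crossed block carries $R_n$ tend to zero by Lemma \ref{lem:crossing}. Terms in which a crossed block carries $R_n^0$ tend to zero by (CP3). The remaining terms of the two expansions coincide, again by (CP3), because $R_n$ and $R_n^0$ have the same variance. Thus $\mu_n\to\nu^*$ by \eqref{eq:reduction}.

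We now drop the assumption on $Q(R_n)$. Subsequential limits exist by \eqref{eq:wick} and \eqref{eq:reduction}. Let $\mu_n\to\nu$ along a subsequence. Lemma \ref{lem:cumulant} gives $2Q(K_n)\to\kappa_8(\nu)$ and $2Q(L_n+R_n^0)\to\kappa_8(\nu^*)$. By (CP3), $|Q(L_n+R_n^0)-Q(L_n)|\le8/n$. So Lemma \ref{lem:super} yields, along the subsequence,
\[
\kappa_8(\nu)-\kappa_8(\nu^*)=2\lim\big(Q(K_n)-Q(L_n)\big)\ge2\limsup Q(R_n)\ge0 .
\]
If the left side vanishes, then $Q(R_n)\to0$ along the subsequence, and $\nu=\nu^*$ by the previous paragraph. This proves (ii). Taking the full sequence and $\nu=\nu^*$ proves the necessity in (i).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:constant}]
Apply Theorem \ref{thm:general} with $L_n=c_n$. The Gaussian matrix of this kernel is $\sqrt{c_n}\,H$, whose limiting law is $\gamma_{H,c}$ by \cite{BDJ}. The choice $c_n=0$ is always admissible.
\end{proof}

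\begin{lemma}\label{lem:regular}
Stationary kernels and slowly varying kernels are regular.
\end{lemma}

\begin{proof}
In the slowly varying case, extend $\varphi$ periodically by reflection and take a Fej\'er mean. In the stationary case, the relation $p+q=p'+q'$ and the evenness of $\rho_n$ give
\[
\rho_n(p\wedge q-p'\wedge q')=w\,\rho_n(p-p')+(1-w)\,\rho_n(p-q'),
\]
where $w$ is the indicator of $(p-q)(p'-q')>0$. By Herglotz's theorem, $\rho_n$ is the Fourier transform of a positive measure of mass at most one. Choose a trigonometric polynomial $T(x,y)$ of period $4$, with values in $[0,1]$, which is within $\varepsilon$ of the indicator of $xy>0$ for $\varepsilon\le|x|,|y|\le1$. Replace $w$ by $T((p-q)/n,(p'-q')/n)$. The new kernel is bounded by one. It is the Fourier transform of a measure whose total variation is bounded in terms of $T$ alone. For large $n$ the error in $\av{\cdot}$ is $O(\varepsilon)$.
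\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:Q}]
Part (i) follows from \eqref{eq:beta} and (CP3).

For (ii), suppose that $Q(R_n)\to0$. In $\pi_6$, let $\{1,4\}$ be a $Z$-block and let the other two be $H$-blocks. A pair $(P_1,P_4)=(P,P')$ on a common skew-diagonal has exactly $n-|p-p'|$ completions in $S_n(\pi_6)$. Lemma \ref{lem:HZ} and Definition \ref{def:regular} therefore show that
\[
\frac1{n^3}\sum_{P,P'}\Big(1-\frac{|p-p'|}n\Big)R_n(P,P')L_n(P,P')\longrightarrow0
\]
for every regular sequence $(L_n)$. Take $L_n=1$ in the non-negative case and $L_n=R_n$ in the regular case. All summands are then non-negative, and only $O(\varepsilon n^3)$ pairs on common skew-diagonals have $|p-p'|>(1-\varepsilon)n$. Hence $\av{R_n}\to0$ or $\av{R_n^2}\to0$, respectively, where the square is pointwise. Since $\av{R_n}^2\le\av{R_n^2}$, this proves (ii).

For (iii), let $R_n(P,P')=\zeta(P)\zeta(P')$, where the $\zeta(p,q)=\zeta(q,p)$ are uniform signs, independent for $p\le q$. For each choice of signs this is a covariance kernel. The solutions of \eqref{eq:constraints} for $\pi_8$ are
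\begin{equation}\label{eq:octagon}
\mathbf p=(a,\ b,\ a+g,\ d,\ a+g-h,\ b+h,\ a-h,\ d+g).
\end{equation}
These eight linear forms are distinct. By (CP1), all but $O(n^4)$ points of $S_n(\pi_8)$ have eight distinct indices. For such points the product of the eight signs has mean zero. Thus $Q(R_n)$ has mean $O(1/n)$, and some choice of signs gives $Q(R_n)=O(1/n)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stationary}]
Consider the stationary kernels of a fixed symmetric measure $F'$ of mass at most one, with Fourier transform $\rho'$. Each distance $\tau=|p\wedge q-p'\wedge q'|$ occurs for at most $4n^2$ pairs. For large $n$, each $\tau\le n/8$ occurs for at least a constant times $n^2$ pairs. So these kernels tend to zero in $\av{\cdot}$ if and only if $n^{-1}\sum_{\tau<n}|\rho'(\tau)|\to0$. By Wiener's lemma, this happens if and only if $F'$ has no atoms.

Let $L_n$ and $R_n$ be the stationary kernels of the atomic and continuous parts of $F$. Then $(L_n)$ is regular and $Q(R_n)\to0$. To apply Theorem \ref{thm:general}, it remains by \eqref{eq:wick} to show that $t(\pi)$ converges for alternating $\pi$ with $L_n$ on all blocks. Expanding in atoms writes $t(\pi)$ as a series, with summable weights independent of $n$, of the bounded quantities
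\[
\frac1{n^{k+1}}\sum_{\mathbf p\in S_n(\pi)}\exp\Big(\ii\sum_{e=\{i<j\}}\theta_e\,(p_i\wedge p_{i+1}-p_j\wedge p_{j+1})\Big).
\]
Use the integer coordinates $(p_1,(r_e))\in\mathbb Z^{k+1}$, and split the sum according to the signs of the differences $p_l-p_{l+1}$. Up to $O(n^k)$ boundary points, each piece sums a fixed character of $\mathbb Z^{k+1}$ over $n\Delta$, where $\Delta$ is a fixed bounded convex polytope. If the character is trivial, the normalized sum tends to the volume of $\Delta$. Otherwise it tends to zero, as one sees by summing a geometric series in a suitable coordinate. Dominated convergence proves the first claim.

For the second claim, apply Theorem \ref{thm:constant} with $c_n=F(\{0\})$. The remainder is the stationary kernel of $F-F(\{0\})\delta_0$. By Proposition \ref{prop:Q}(ii) and the first paragraph, its form $Q$ tends to zero if and only if this measure has no atoms.
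\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
(i) Write $p\in[2N^2]$ as $p=1+x_1+Nx_2+\iota N^2$, with $x\in\{0,\dots,N-1\}^2$ and $\iota\in\{0,1\}$. Given an angle $\alpha$ and an integer bilinear form $\psi$ on $\mathbb Z^2$, define a symmetric Gaussian array as follows. The entry in row $(x,0)$ and column $(y,1)$ is
\[
w_{x+y}\cos(\alpha\psi(x,y))+w'_{x+y}\sin(\alpha\psi(x,y)).
\]
The variables $w_s,w_s'$ and the entries of the two diagonal blocks are independent standard normals, up to symmetry. Since $x+y$ determines the skew-diagonal, the skew-diagonals are independent. Let $Y$ and $Z$ be the Gaussian matrices obtained from the forms $x_1y_2$ and $x_2y_1$.

We compute $\beta$ for two such matrices with forms $\psi,\psi'\in\{x_1y_2,x_2y_1\}$. By (CP3), the diagonal blocks contribute $O(1/n)$. In all other terms the indices alternate between $\iota=0$ and $\iota=1$. Their $\mathbb Z^2$-components have the form \eqref{eq:octagon} with $a,b,d,g,h\in\mathbb Z^2$, and the number of admissible parameters is of order $N^{10}\asymp n^5$. If $p_1$ has $\iota=0$, the product of the four covariances is
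\[
\cos(\alpha A)\,\cos\big(\alpha(A-\psi(g,h))\big)\,\cos(\alpha B)\,\cos\big(\alpha(B+\psi'(h,g))\big),
\]
where $A=\psi(h,b+h)-\psi(a,h)$ and $B=\psi'(g,d)-\psi'(a,g)$. If $p_1$ has $\iota=1$, the same holds with both forms transposed.

The mean of this product over a uniform angle $\alpha$ is $1/16$ times the number of choices of signs for which
\[
\pm A\pm(A-\psi(g,h))\pm B\pm(B+\psi'(h,g))=0 .
\]
Only $A$ involves $b$, and only $B$ involves $d$. So this polynomial vanishes identically for some choice of signs if and only if $\psi(g,h)\equiv\pm\psi'(h,g)$. For our two forms, that is the case exactly when $\psi\ne\psi'$. A non-zero quadratic polynomial vanishes at only $O(N^9)$ of the parameters. Consequently the means of $\beta(Y,Y)$ and $\beta(Z,Z)$ are $O(1/N)$, while the mean of $\beta(Y,Z)$ is at least some $2\delta_0>0$ for large $N$. For large $N$ we can therefore choose $\alpha$ with
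\[
\beta(Y,Z)-\sqrt N\big(\beta(Y,Y)+\beta(Z,Z)\big)\ge\delta_0 .
\]
As $0\le\beta\le1$, this gives $\beta(Y,Y)+\beta(Z,Z)\le N^{-1/2}$ and $\beta(Y,Z)\ge\delta_0$.

Let $L_n$ and $R_n$ be the kernels of $Y/\sqrt2$ and $Z/\sqrt2$. Then $Q(L_n)\to0$ and $Q(R_n)\to0$, whereas $Q(L_n+R_n)\ge\delta_0/8$ by Lemma \ref{lem:super}. By Theorem \ref{thm:constant}, both summands have limiting law $\sigma_{1/2}$, but their independent sum does not have limiting law $\sigma_{1/2}\boxplus\sigma_{1/2}=\sigma_1$.

(ii) For $n\ge100$ let
\[
a_n(p,q)=\sqrt{1-100/n}\;w_n(p,q)+10\sqrt n\,\zeta_{n,p+q}.
\]
Here $w_n$ is a symmetric array of standard normals, and $\zeta_{n,r}$ equals $\pm1$ with probability $1/(2n^2)$ each and vanishes otherwise. Up to symmetry, all variables are independent, also for different $n$. Then (A1)--(A3) hold, the fourth moments are bounded, and $Q(K_n)\le\av{K_n}\to0$.

With probability of order $1/n$, exactly one $\zeta_{n,r}$ is non-zero and its skew-diagonal has length at least $n/2$. By the second Borel--Cantelli lemma, this almost surely happens infinitely often. For all large such $n$, the matrix $X_n$ is the sum of a Wigner matrix of norm at most $3$ and a matrix with at least $n/2$ eigenvalues $\pm10$. Hence $\mu_n(\{|x|\ge7\})\ge1/2$ infinitely often.
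\end{proof}

\begin{remark}
The organization of the moments by pair partitions comes from \cite{BDJ,FL1,FL2,Sch}. In those papers, a crossing partition is discarded by counting indices and taking absolute values of covariances. That argument appears here as (CP3) and leads to the sufficient condition $\av{R_n}\to0$. By Proposition \ref{prop:Q}(iii), this condition is not necessary.

The idea of controlling all crossings of a Gaussian matrix by a single crossing quantity goes back to Tropp \cite{Tr} and is central to \cite{BBvH}. Their quantity involves a supremum over arbitrary unitary matrices, whereas $Q$ can be read off from the limiting law. In this respect Theorem \ref{thm:general}(ii) resembles the fourth moment theorem for Wigner chaos \cite{KNPS}. The supremum can be avoided here because the proof of Lemma \ref{lem:ZZ} needs only the unitary matrices $U_\eta$, for which \eqref{eq:intertwine} holds, and because Lemma \ref{lem:HZ} treats the remaining crossings through the growth of the moments.
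\end{remark}

\end{document}
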